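# A short proof of optimality for the decimated Prony's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a cluster of Dirac pulses, spaced below the Rayleigh limit, from noisy band-limited Fourier data. Katz, Diab and Batenkov showed that their decimated Prony's method solves this problem at the min-max error rates. Their argument rests on a determinantal analysis of Prony's method and on a technical result about aliasing, each taken from a separate paper. We give a self-contained proof that needs neither. In the Lagrange basis of the true nodes, Prony's linear system is diagonally dominant, and its roots can be located at once. Aliases are excluded by showing that an integer shift is the same at all sampling rates and must therefore vanish. All constants are explicit.

## I. Introduction

Many tasks in spectral estimation and imaging amount to finding the nodes $x_j\in[-\frac12,\frac12]$ and amplitudes $\alpha_j\in\mathbb C$ of a spike train from the data

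$$g(\omega)=\sum_{j=1}^n\alpha_je^{2\pi\mathrm i x_j\omega}+e(\omega),\qquad |\omega|\le\Omega, \tag{1}$$

where the noise obeys $|e(\omega)|\le\epsilon$ for some $\epsilon>0$. The problem is ill-conditioned when the nodes are much closer together than $1/\Omega$. The best possible accuracy in this regime was determined by Batenkov, Goldman and Yomdin [1]; see also [2] for real moment data.

Katz, Diab and Batenkov [3] introduced the decimated Prony's method (DPM). It runs Prony's method at many sampling rates and removes the aliases by a vote (other dealiasing schemes appear in [4], [5]). Their main theorem says that DPM attains the rates of [1] when the nodes form one cluster. The only proof we know is theirs, and it imports two results. The first is the accuracy of Prony's method, obtained in [6] by expanding a perturbed determinant through compound matrices and estimating every order in $\epsilon$. The second is [1, Prop. F.3], a case analysis which supplies, for each alias, an interval of rates that avoid it.

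In this note we prove the theorem (Sect. III) for the same algorithm and under the same assumptions. One change of basis replaces the first import, and two triangle inequalities replace the second. Beyond elementary linear algebra we use only Rouché's theorem. The whole proof is in the Appendix.

## II. Towards a short proof

The number of nodes $n\ge2$ is fixed, as are the constants $\tau\ge1$ and $0<\alpha_{\min}\le\alpha_{\max}$.

**Definition 1.** The signal in (1) is a **single cluster** with separation $\Delta>0$ if, for all $j\ne k$,

$$\Delta\le|x_j-x_k|\le\tau\Delta,\qquad \alpha_{\min}\le|\alpha_j|\le\alpha_{\max}.$$

Its **super-resolution factor** is $\mathrm{SRF}:=(\Omega\Delta)^{-1}$.

We write $\lesssim$ and $\gtrsim$ for inequalities whose constants do not depend on $\Omega,\Delta,\epsilon$. In the range $\mathrm{SRF}\gtrsim1$, $\epsilon\lesssim\mathrm{SRF}^{1-2n}$, the goal is to find estimates with

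$$|\tilde x_j-x_j|\lesssim\mathrm{SRF}^{2n-2}\,\frac{\epsilon}{\Omega},\qquad|\tilde\alpha_j-\alpha_j|\lesssim\mathrm{SRF}^{2n-1}\,\epsilon. \tag{2}$$

These are the **min-max rates** of [1, Thm. 2.10]. That theorem explains why (2) is called optimal, but it plays no part in our proof.

The building block of DPM is the root-finding stage of Prony's method, applied to $2n$ samples taken at a **decimation rate** $\lambda$.

> **Algorithm 1: Prony's method at rate $\lambda$**
>
> 1. Solve, in the least squares sense, the Hankel system
> $$\sum_{k=0}^{n-1}g\big((s+k)\lambda\big)\,q_k=-g\big((s+n)\lambda\big),\qquad s=0,\dots,n-1. \tag{3}$$
> 2. Return the roots of $q(z)=z^n+\sum_{k<n}q_kz^k$.

Bounding the errors in the $q_k$ first, and the errors in the roots afterwards, loses a factor of $\mathrm{SRF}^{n-1}$ [6, Prop. 1]. The expansion in [6] recovers this factor by tracking cancellations between the coefficients. We instead express $q$ in the Lagrange basis of the true nodes, where no cancellation is needed.

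The ingredients have a history. Reading (3) as an orthogonality relation is classical [7], and the sensitivity of its roots was studied through Vandermonde matrices by Beckermann, Golub and Labahn [8]. Our coordinates for $q$ are the Weierstrass corrections, long used to enclose polynomial roots [9], [10]. Huang and Liu [11] recently obtained sharp node bounds for ESPRIT in a similar spirit, by passing to coordinates in which the noiseless problem is diagonal. The use of Rouché's theorem and the interpolation identity for the amplitudes follow [6, Sect. 3.1]. Our treatment of aliases is a form of phase unwrapping [12], and Laskar [13, Sect. 8.3] also compares nearby sampling rates to undo aliasing.

## III. Optimality of the decimated Prony's method

Put $\bar\lambda:=\Omega/(2n-1)$. Let $G$ consist of $N_\lambda$ equispaced points of $[\bar\lambda/2,\bar\lambda]$, including both endpoints. Divide $[-\frac12,\frac12]$ into $N_b$ **bins** of equal length. The method of [3] is as follows.

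> **Algorithm 2: DPM**
>
> 1. For each $\lambda\in G$, run Alg. 1. Call $t\in[-\frac12,\frac12]$ a **candidate** of $\lambda$ if $e^{2\pi\mathrm i\lambda t}$ has the same argument as one of the roots.
> 2. Let each candidate of each $\lambda$ cast one vote for its bin. Keep the $n$ bins with the most votes.
> 3. Let $\lambda^*$ be the largest $\lambda\in G$ with a candidate in every kept bin. Return these candidates as $\tilde x_1,\dots,\tilde x_n$.
> 4. Return the least squares solution $\tilde\alpha_1,\dots,\tilde\alpha_n$ of
> $$\sum_{j=1}^n\tilde\alpha_je^{2\pi\mathrm ik\lambda^*\tilde x_j}=g(k\lambda^*),\qquad k=0,\dots,n-1. \tag{4}$$

As in [3], the nodes must stay away from the edges of the bins.

**Genericity assumption.** For a fixed $a>0$, every node is at distance at least $a\Delta$ from every bin edge.

We measure the separation and the noise by

$$\delta:=\bar\lambda\Delta=\frac1{(2n-1)\,\mathrm{SRF}},\qquad\eta:=\frac{\epsilon}{\alpha_{\min}\,\delta^{2n-1}}.$$

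The following is [3, Thm. 3] with explicit constants.

**Theorem 1.** *Take $N_b=\lceil3/\Delta\rceil$ and any $N_\lambda\ge\bar\lambda+1$. Let the signal be a single cluster satisfying the genericity assumption, and suppose that*

$$(\tau+1)\,\delta\le\tfrac14,\qquad 2n\eta\le a. \tag{5}$$

*Then every step of Alg. 2 is well defined and, after relabeling, its output satisfies*

$$|\tilde x_j-x_j|\le2n\,\eta\Delta,\qquad|\tilde\alpha_j-\alpha_j|\le n^3\big(\pi(\tau+1)\big)^{n-1}\alpha_{\max}\,\eta. \tag{6}$$

Here $\eta$ is a constant multiple of $\mathrm{SRF}^{2n-1}\epsilon$, and $\Delta\cdot\mathrm{SRF}=1/\Omega$. Hence (5) reads $\mathrm{SRF}\gtrsim1$ and $\epsilon\lesssim\mathrm{SRF}^{1-2n}$, while (6) is (2). The choice $N_\lambda=\lceil\bar\lambda\rceil+1=O(\Omega)$ is admissible.

*Remark 1.* For short clusters, the bound on $N_\lambda$ is sharp up to a factor of about two. All points of $G$ are integer multiples of its step $h=\bar\lambda/(2N_\lambda-2)$, so translating the nodes by $1/h$ changes no sample that DPM reads. If $N_\lambda-1<(1-\tau\Delta)\bar\lambda/2$, then a cluster and its translate can both fit in $[-\frac12,\frac12]$.

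## IV. Discussion

The analysis of Prony's roots given below applies to any configuration of nodes (see Remark 2). The voting argument and the amplitude estimate use the fact that there is only one cluster. Correctness of DPM for several clusters is conjectured in [3], and we do not address it here.

## Appendix

This appendix proves Thm. 1, whose hypotheses are assumed throughout. The bins have length at most $\Delta/3$, so $a\le1/6$. By (5), we then have $n\eta\le1/12$ and $\delta\le1/8$.

We need two elementary facts. First, if $\lambda\in G$ and $|y-y'|\le(\tau+1)\Delta$, then $\lambda|y-y'|\le1/4$. Comparing a chord with its arc gives

$$4\lambda|y-y'|\le\big|e^{2\pi\mathrm i\lambda y}-e^{2\pi\mathrm i\lambda y'}\big|\le2\pi\lambda|y-y'|. \tag{7}$$

Second, fix $\lambda\in G$ and put $z_j:=e^{2\pi\mathrm i\lambda x_j}$. For a polynomial $P(z)=\sum_kc_kz^k$ of degree less than $2n$, define $L(P):=\sum_kc_k\,g(k\lambda)$ and $E(P):=\sum_kc_k\,e(k\lambda)$. By (1),

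$$L(P)=\sum_{j=1}^n\alpha_jP(z_j)+E(P). \tag{8}$$

If $P$ is monic of degree $d$ with all its roots on the unit circle, then $\sum_k|c_k|\le2^d$, and so

$$|E(P)|\le2^d\epsilon. \tag{9}$$

**Proposition 2.** *For each $\lambda\in G$, the system (3) has a unique solution. Moreover, there are real numbers $x_{1,\lambda},\dots,x_{n,\lambda}$ with*

$$|x_{j,\lambda}-x_j|<2n\eta\Delta$$

*such that the candidates of $\lambda$ are exactly the points $x_{j,\lambda}+\nu/\lambda$, $\nu\in\mathbb Z$, that lie in $[-\frac12,\frac12]$.*

*Proof.* By (7), the $z_j$ are at least $2\delta$ apart. Let

$$p(z):=\prod_{k=1}^n(z-z_k),\qquad p_j(z):=\frac{p(z)}{z-z_j}.$$

The $p_j$ form a basis of the polynomials of degree less than $n$. Thus each monic $q$ of degree $n$ can be written uniquely as $q=p+\sum_ku_kp_k$.

The system (3) says that $L(z^sq)=0$ for $0\le s<n$, or equivalently that $L(p_jq)=0$ for all $j$. Since $p_j(z_k)=0$ for $k\neq j$, identity (8) turns these equations into

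$$\alpha_j\,p_j(z_j)^2\,u_j=-E(p_jp)-\sum_{k=1}^nE(p_jp_k)\,u_k,\qquad j=1,\dots,n. \tag{10}$$

Divide by $\alpha_jp_j(z_j)^2$, whose modulus is at least $\alpha_{\min}(2\delta)^{2n-2}$. By (9), the system takes the form

$$u=b+Au,\qquad|b_j|\le2\eta\delta,\qquad|A_{jk}|\le\eta\delta.$$

As $\|A\|_\infty\le n\eta\delta<1/3$, there is exactly one solution, and it satisfies $\|u\|_\infty\le3\eta\delta$.

Put $r:=4n\eta\delta$, so that $r<\delta$ and the discs $|z-z_j|<r$ are disjoint. On the boundary of any of them, $|z-z_k|\ge r$ for all $k$, and therefore

$$\left|\frac{q(z)}{p(z)}-1\right|=\left|\sum_{k=1}^n\frac{u_k}{z-z_k}\right|\le\frac{3n\eta\delta}{r}<1.$$

By Rouché's theorem, $q$ has exactly one root $\tilde z_j$ in the $j$-th disc. This accounts for all $n$ roots.

Set $x_{j,\lambda}:=x_j+\operatorname{Arg}(\tilde z_j/z_j)/(2\pi\lambda)$. The candidates then have the stated form. Finally, $|\operatorname{Arg}(\tilde z_j/z_j)|<\arcsin r\le\pi r/2$, so $|x_{j,\lambda}-x_j|<r/(4\lambda)\le2n\eta\Delta$. ∎

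*Proof of Thm. 1.* By Prop. 2 and (5), $|x_{j,\lambda}-x_j|<a\Delta\le\Delta/6$ for all $j$ and all $\lambda\in G$.

**Nodes.** Consider two candidates of the same $\lambda$. If their shifts $\nu$ agree, they are at least $2\Delta/3$ apart. If not, they are more than $\Delta$ apart, because $1/\lambda\ge4(\tau+1)\Delta$ while the $x_{j,\lambda}$ span less than $(\tau+1)\Delta$. Each $\lambda$ therefore votes at most once for each bin.

Let $B_j$ be the bin containing $x_j$. These $n$ bins are distinct. By genericity, $x_{j,\lambda}\in B_j$ for every $\lambda$, so each $B_j$ receives the maximal number $N_\lambda$ of votes.

Conversely, let $B$ be a bin with $N_\lambda$ votes. For every $\lambda\in G$ it contains a candidate $x_{j(\lambda),\lambda}+\nu(\lambda)/\lambda$. Fix $y\in B$ and put $t:=y-x_1$, so that $|t|\le1$. Then

$$|\lambda t-\nu(\lambda)|\le\lambda\left(\frac\Delta3+\frac\Delta6+\tau\Delta\right)<\frac14\qquad\text{for all }\lambda\in G.$$

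Neighboring points $\lambda,\lambda'$ of $G$ differ by at most $1/2$, since $N_\lambda\ge\bar\lambda+1$. Hence

$$|\nu(\lambda)-\nu(\lambda')|<\tfrac14+\tfrac12+\tfrac14=1,$$

and all the $\nu(\lambda)$ equal one integer $\nu$. The two endpoints of $G$ now give

$$|\nu|\le2\,\big|\nu-\tfrac12\bar\lambda t\big|+\big|\bar\lambda t-\nu\big|<\tfrac34.$$

So $\nu=0$, and $B$ is one of the $B_j$.

It follows that Step 2 keeps exactly $B_1,\dots,B_n$, and that Step 3 yields $\lambda^*=\bar\lambda$ and $\tilde x_j=x_{j,\bar\lambda}$. Prop. 2 gives the first bound in (6).

**Amplitudes.** Take $\lambda=\bar\lambda$ in the definitions of $z_j$, $L$ and $E$. Put $w_j:=e^{2\pi\mathrm i\bar\lambda\tilde x_j}$ and $R:=\pi(\tau+1)\ge2\pi$. By (7), any two of the $2n$ points $z_k,w_k$ are within $2R\delta$ of each other, and

$$|w_j-w_s|\ge2\delta\quad(j\ne s),\qquad|w_k-z_k|\le4\pi n\eta\delta\le2Rn\eta\delta.$$

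Since the $w_j$ are distinct, (4) has a unique exact solution. It satisfies $\sum_k\tilde\alpha_kP(w_k)=L(P)$ whenever $\deg P<n$. For the Lagrange polynomial

$$Q_j(z):=\prod_{s\ne j}\frac{z-w_s}{w_j-w_s},$$

this gives $\tilde\alpha_j=L(Q_j)$. Also $\alpha_j=\sum_k\alpha_kQ_j(w_k)$, so by (8),

$$\tilde\alpha_j-\alpha_j=\sum_{k=1}^n\alpha_k\big(Q_j(z_k)-Q_j(w_k)\big)+E(Q_j).$$

Both $Q_j(z_k)$ and $Q_j(w_k)$ are products of $n-1$ factors of modulus at most $R$, and corresponding factors differ by at most $Rn\eta$. Replacing one factor at a time, we get

$$|Q_j(z_k)-Q_j(w_k)|\le(n-1)\,nR^{n-1}\eta.$$

By (9), $|E(Q_j)|\le\epsilon\,\delta^{1-n}=\alpha_{\min}\eta\,\delta^n\le\alpha_{\max}\eta$. Altogether,

$$|\tilde\alpha_j-\alpha_j|\le\big(n^2(n-1)R^{n-1}+1\big)\,\alpha_{\max}\eta\le n^3R^{n-1}\alpha_{\max}\eta,$$

which is the second bound in (6). ∎

*Remark 2.* The argument of Prop. 2 also gives the multi-cluster node estimate of [6, Thm. 2]. Let $z_1,\dots,z_n$ be any distinct points of the unit circle, and put $\kappa_j:=4^{n-1}\epsilon/|\alpha_jp_j(z_j)^2|$. Suppose that $4n\kappa_j\le1$ for all $j$ and that the discs $|z-z_j|\le4n\kappa_j$ are disjoint. Now (10) has the form $u=b+Au$ with $|b_j|\le2\kappa_j$ and $|A_{jk}|\le\kappa_j$. This yields first $\|u\|_\infty\le1/n$ and then $|u_j|\le3\kappa_j$, and Rouché's theorem again places one root in each disc. In the setting of [6], where the bandwidth is fixed, $\kappa_j$ has order $\Delta^{2-2\ell_j}\epsilon$ for a node in a cluster of size $\ell_j$. Both conditions then hold once $\epsilon\lesssim\Delta^{2\max_j\ell_j-1}$.
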